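# Smoothness Thresholds for the Empirical Choice of Histograms and Kernel Density Estimators under $L^p$ Risk

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how smooth a density must be for a data-based choice of smoothing parameter to attain, asymptotically, the smallest $L^p$ risk of any fixed choice. The densities have compact support in $\mathbb R^d$ and Hölder smoothness $\beta$, and $1\le p<\infty$. For a Lipschitz, exponentially decaying kernel of order $r$ the answer depends on whether $p$ is an even integer. If it is not, an optimal choice exists if and only if $\beta\ge r$. If it is, the threshold is $r(p-2)/(p-1)$, and above it an explicit cross-validation rule that leaves out $p$ observations is optimal. For regular histograms with fixed origin the threshold is 1 unless $p$ is even, when it is a root of a quadratic equation, equal to $(3+\sqrt{33})/12$ for $p=4$. Below the thresholds every estimator, of whatever form, loses a fixed factor for some density and infinitely many sample sizes. For even $p\ge4$ the threshold value itself is left open.

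*Key words:* empirical smoothing, histogram, kernel estimator, cross-validation, $L^p$ risk, asymptotic optimality, U-statistic, moment matching

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be a random sample from a density $f$ on $\mathbb R^d$. We study estimators

$$\hat f_h(x)=\hat f_h(x,\mathbf X)=\frac1n\sum_{i=1}^n g_h(x,X_i),\qquad h>0, \tag{1.1}$$

from one of two families, each of which has an *order* $r$.

(H) *Histograms.* Here $g_h(x,y)=h^{-d}$ if $x$ and $y$ lie in the same cube $h(v+[0,1)^d)$, $v\in\mathbb Z^d$, and $g_h(x,y)=0$ otherwise. The order is $r=1$.

(K) *Kernel estimators.* Here $g_h(x,y)=K_h(x-y)$, where $K_h(x)=h^{-d}K(x/h)$. The kernel is Lipschitz continuous, $|K(x)|\le Ce^{-c|x|}$ for some $C,c>0$, and $\int K=1$. Its moments of orders $1,\dots,r-1$ vanish, and some moment of order $r$ does not. Symmetric non-negative kernels, such as the normal, have $r=2$.

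For $1\le p<\infty$ put

$$R^p(\hat f,f)=E\int|\hat f(x)-f(x)|^p\,dx,\qquad R_n^*(f)=\inf_{h>0}R^p(\hat f_h,f). \tag{1.2}$$

An empirical choice $\hat h=\hat h_n(\mathbf X)$ is called *asymptotically optimal* on a class of densities if

$$\limsup_{n\to\infty}\;R^p(\hat f_{\hat h},f)/R_n^*(f)\le 1 \tag{1.3}$$

for each fixed $f$ in the class.

For $\beta>0$ let $m$ be the largest integer smaller than $\beta$. The Hölder norm $\|f\|_{(\beta)}$ is the sum of the supremum norms of the derivatives of orders $0,\dots,m$ and the Hölder constants, with exponent $\beta-m$, of the derivatives of order $m$. Let $\mathcal F_\beta$ consist of all compactly supported densities with finite norm. Our problem is to find those $\beta$ for which (1.3) can be achieved on $\mathcal F_\beta$.

Rudemo (1982) listed the risk functions $R^p$, $p\ge1$, in his formulation of the problem of empirical choice. For $p=2$ he proposed least squares cross-validation, as did Bowman (1984), and he pointed to the need for a convergence theorem with a growing number of candidates. Such theorems were proved by Hall (1983) and Stone (1984, 1985). In particular, Stone (1984) showed that the cross-validated kernel estimator asymptotically attains the smallest integrated squared error for every bounded density on the line.

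For $p\ne2$ the results known to us are of two kinds. Those with the factor one in (1.3) assume about as many derivatives as the order of the kernel, see Hall & Wand (1988) and Devroye (1989) for $p=1$. Those without smoothness assumptions have a larger factor. Devroye & Lugosi (1996, 2001) obtain the factor 3 for $p=1$, and Goldenshluger & Lepski (2011) give inequalities for all $p$ with leading constants larger than one. For an arbitrary finite list of candidates, the best factor in $L^1$ is 3 for selection and 2 for unrestricted estimation, see Bousquet, Kane & Moran (2019). The lower bounds there concern specially constructed candidates and rough densities.

To state the answer, put $\beta_p=r$ if $p$ is not an even integer. If $p$ is an even integer, put

$$\beta_p=r\,\frac{p-2}{p-1}\qquad\text{in case (K),} \tag{1.4}$$

and in case (H) let $\beta_p$ be the non-negative root of

$$p(p-1)\beta^2=(p-2)\{(p-1)\beta+1\}. \tag{1.5}$$

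**Theorem 1.** *Let $d\ge1$ and $1\le p<\infty$, and consider either of the families* (H) *and* (K).

(i) *If $\beta>\beta_p$ or $\beta\ge r$, there is an empirical choice of $h$ that is asymptotically optimal on $\mathcal F_\beta$.*

(ii) *For $p\ne2$ there is a constant $\kappa_p>1$, depending only on $p$, with the following property. If $0<\beta<\beta_p$, then for every sequence of estimators $\tilde f_n$ there is an $f\in\mathcal F_\beta$ such that*

$$\limsup_{n\to\infty}\;R^p(\tilde f_n,f)/R_n^*(f)\ge\kappa_p. \tag{1.6}$$

*One can take $\kappa_1=2$.*

Table 1. *The threshold $\beta_p$, which is the same in all dimensions*

| $p$ | 2 | 4 | 6 | 8 | not an even integer |
|---|---|---|---|---|---|
| Kernel of order 2 | 0 | 4/3 | 8/5 | 12/7 | 2 |
| Histogram | 0 | 0.729 | 0.828 | 0.873 | 1 |

The mechanism is as follows. A density may oscillate on a scale so fine that the individual oscillations cannot be estimated. If $p\ne2$, the distribution of their heights nevertheless affects which $h$ is best. The sample reveals only finitely many moments of this distribution, and their number grows with $\beta$. For even $p$ the first $p-1$ moments determine all differences between losses. For other $p$ no finite number does.

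A similar distinction between even and other exponents was found by Lepski, Nemirovski & Spokoiny (1999) for minimax estimation of the $L^p$ norm of a signal, and we borrow their device of priors with common moments. Bounds for norm estimation do not decide our question, because the minimum of a risk function can be located even when its level cannot. This was already visible in Rudemo's simulations.

Sections 2 and 3 contain preliminary bounds. Part (i) is proved in Sections 4 and 5, and part (ii) in Sections 6 and 7.

We write $\|\cdot\|_u$ for the norm in $L^u(\mathbb R^d)$, and $|Y|_q=(E|Y|^q)^{1/q}$ for a random variable $Y$. Positive constants $c,C$ do not depend on $n$ or on bandwidths. An event holds with *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$, uniformly in $h$.

## 2. The order of magnitude of the risk function

The classes $\mathcal F_\beta$ decrease with $\beta$, so we assume from now on that $0<\beta\le r$. Put

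$$s=r\ \text{ in case (K)},\qquad s=1+\frac{1/\beta-1}{p}\ \text{ in case (H)},\qquad \rho_n=n^{-s/(2s+d)}. \tag{2.1}$$

The bias will turn out to be at least of order $h^s$. For histograms $s$ can exceed $r$, since a Hölder density may be very close to a step function. For even $p$, the definitions give

$$\beta-\beta_p\ \text{ has the same sign as }\ (p-1)\beta-(p-2)s. \tag{2.2}$$

Let $G_hw(x)=\int g_h(x,y)w(y)\,dy$. These operators are uniformly bounded on every $L^u$. For $S\subset\{1,\dots,n\}$ put

$$\zeta_m=g_h(\cdot,X_m)-G_hf,\qquad Z_S=\frac1n\Big|\sum_{m\in S}\zeta_m\Big|+\frac1n\Big(\sum_{m\in S}\zeta_m^2\Big)^{1/2},$$

and let

$$\sigma_h=\|G_hf-f\|_p+(nh^d)^{-1/2}.$$

Our choices of $h$ will be made in the set $\mathcal H_n$ of multiples of $n^{-6p}$ in $[n^{-1/d},1]$.

**Lemma 1.** *Let $f\in\mathcal F_\beta$. The following statements hold for large $n$, uniformly for $n^{-1/d}\le h\le1$.*

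(a) *For finite $u,q\ge1$ and all $S$, we have $\big|\,\|Z_S\|_u\big|_q\le C(nh^d)^{-1/2}$. The constant depends on $f$ only through bounds for $f$ and its support.*

(b) *We have $\sigma_h\ge c\rho_n$. For each $\varepsilon>0$, $\|\hat f_h-f\|_p\ge n^{-\varepsilon}\sigma_h$ with overwhelming probability.*

(c) *We have $R_n^*(f)\ge c\rho_n^p$ and $\min_{h\in\mathcal H_n}R^p(\hat f_h,f)\le(1+n^{-1/2})R_n^*(f)$.*

*Proof.* (a) We may assume that $q\ge\max(u,2)$. In both families $|g_h(x,y)|\le Ch^{-d}e^{-c|x-y|/h}$. Since $f$ is bounded with bounded support, $|\zeta_m(x)|_q\le Ch^{-d(1-1/q)}e^{-c|x|}$. The inequalities of Rosenthal and of Marcinkiewicz and Zygmund, together with $nh^d\ge1$, give

$$|Z_S(x)|_q\le \frac Cn\big(n^{1/2}|\zeta_1(x)|_2+n^{1/q}|\zeta_1(x)|_q\big)\le C(nh^d)^{-1/2}e^{-c|x|}. \tag{2.3}$$

Minkowski's integral inequality now gives (a).

(b) We first show that

$$\|G_hf-f\|_p\ge c\min(h,1)^s\qquad\text{for all }h>0. \tag{2.4}$$

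In case (K) choose a monomial $x^\alpha$ of degree $r$ with $\int x^\alpha K\ne0$. Let $w$ be smooth with compact support and equal to $x^\alpha$ near the support of $f$. By Taylor's formula,

$$\int w\,(G_hf-f)=h^r\int x^\alpha K+O(h^{r+1}),$$

which proves (2.4) for small $h$. The left side of (2.4) is continuous in $h$. It never vanishes, since the Fourier transform of $f$ is non-zero almost everywhere and that of $K$ tends to zero at infinity. It stays away from zero as $h\to\infty$, since then $G_hf\to0$ uniformly. Thus (2.4) holds.

In case (H) consider lines parallel to the first axis. On a set of such lines of positive measure, $f$ rises from zero to some level $c_0>0$. The grid divides such a line into intervals on which $G_hf$ is constant. Let $\omega_v$ be the oscillation of $f$ on the closure of the $v$th interval. Then $\sum\omega_v\ge c_0$, and at most $C/\min(h,1)$ terms are non-zero. By the Hölder condition, $|G_hf-f|\ge\omega_v/4$ on a subinterval of length at least $c\omega_v^{1/\beta}$. The integral of $|G_hf-f|^p$ along the line is therefore, by convexity, at least

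$$c\sum_v\omega_v^{p+1/\beta}\ge c\min(h,1)^{p+1/\beta-1}.$$

The last exponent is $ps$, so (2.4) follows. In both cases (2.4) gives $\sigma_h\ge c\rho_n$.

Next take a ball $D$ such that $f\ge c$ in a neighbourhood of $D$. There is an $h_*>0$ such that $\operatorname{Var}\hat f_h(x)\ge c/(nh^d)$ for $x\in D$ and $h\le h_*$. Apply $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}$ to $Y=\hat f_h(x)-G_hf(x)$, and use (2.3) and $E|Y|\le2E|\hat f_h(x)-f(x)|$. This gives

$$E\int_D|\hat f_h-f|\ge c(nh^d)^{-1/2},\qquad n^{-1/d}\le h\le h_*. \tag{2.5}$$

Changing one observation changes the integral by at most $C/n$. By the bounded differences inequality (McDiarmid, 1989), it deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$. Hence, for each $\eta>0$, with overwhelming probability

$$(nh^d)^{-1/2}\le C\|\hat f_h-f\|_p+n^{\eta-1/2}.$$

For $h>h_*$ this is trivial. By (a), also $\|\hat f_h-G_hf\|_p\le n^\eta(nh^d)^{-1/2}$ with overwhelming probability. Together these bounds give

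$$\sigma_h\le Cn^\eta\|\hat f_h-f\|_p+2n^{2\eta-1/2}.$$

For small $\eta$ the last term is $o(\rho_n)$, and (b) follows.

(c) By (2.4) and (2.5) the risk is at least $c\rho_n^p$ for $h\ge n^{-1/d}$, and at least $c$ for $h>1$. For fixed $h$ the risk is non-increasing in $n$, by convexity, because (1.1) is the average of its leave-one-out versions. If $h<n^{-1/d}$, we may thus use (2.5) with sample size $\lceil h^{-d}\rceil$ to see that the risk is at least $c$. Since $R_n^*(f)\to0$, the infimum in (1.2) can be restricted to $[n^{-1/d},1]$.

Let $h,h'$ lie in this interval with $|h-h'|\le\delta=n^{-6p}$. In case (K), the Lipschitz and decay conditions give $\|K_h-K_{h'}\|_p\le Cn(n\delta)^{1/2}$. In case (H), there are at most $Cn$ relevant grid hyperplanes, and each moves by at most $Cn\delta$. Hence

$$\big|\,\|g_h(\cdot,X_1)-g_{h'}(\cdot,X_1)\|_p\big|_p\le Cn(n^2\delta)^{1/p}.$$

In both cases $\big|\,\|\hat f_h-\hat f_{h'}\|_p\big|_p=O(1/n)=o(n^{-1/2}\rho_n)$, which proves (c). ∎

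## 3. Estimation of powers of the density

Fix a bounded function $L$, supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,r$. Put $L_b(x)=b^{-d}L(x/b)$ for $0<b\le1$. Taylor's formula gives

$$\|L_b*f-f\|_p\le Cb^\beta,\qquad f\in\mathcal F_\beta. \tag{3.1}$$

A product of $j$ factors $L_b(x-X_i)$ with distinct indices is an unbiased estimator of $(L_b*f(x))^j$. Such products are the usual tool for estimating integral functionals of a density, cf. Bickel & Ritov (1988) and Kerkyacharian & Picard (1996). We need a bound for their centred versions. Put

$$\xi_i(x)=L_b(x-X_i)-L_b*f(x),\qquad U_{j,S}=n^{-j}\sum\nolimits^*_{i_1,\dots,i_j\in S}\xi_{i_1}\cdots\xi_{i_j},$$

where a star denotes summation over distinct indices.

**Lemma 2.** *Let $f$ be bounded with compact support. Let $1\le j\le p$, $q\ge2$ and $0\le\theta\le\min(1/2,j/p)$. For every non-random function $\varphi$,*

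$$\Big|\int\varphi\,U_{j,S}\Big|_q\le C(nb^d)^{-j/2}b^{d\theta}\|\varphi\|_{p/(p-j)}+C\{(nb^d)^{-j}b^d\}^{1-1/q}\|\varphi\|_q. \tag{3.2}$$

*The second term can be omitted if $nb^d\ge1$.*

*Proof.* We use Rosenthal's inequality for U-statistics, see Giné, Latała & Zinn (2000, Section 2) together with the decoupling inequality of de la Peña (1992). It states that if $H$ is symmetric and has mean zero in each of its $j$ arguments, then

$$\Big|\sum\nolimits^*H(X_{i_1},\dots,X_{i_j})\Big|_q\le C_{j,q}\max_{0\le t\le j}n^{t/q+(j-t)/2}[H]_t,$$

where $[H]_t=\big|\{E(H(X_1,\dots,X_j)^2\mid X_1,\dots,X_t)\}^{1/2}\big|_q$.

In our case $H$ is obtained by centring

$$H_0(y_1,\dots,y_j)=\int\varphi(x)\prod_{l=1}^jL_b(x-y_l)\,dx$$

in each argument. Taking the expectation over one argument is a contraction for each norm $[\cdot]_t$. Hence $[H]_t\le2^j[H_0]_t$.

Partition $\mathbb R^d$ into cubes $Q_v$ of side $b$, and let $Q_v'$ be the concentric cubes of side $3b$. Retain those $v$ for which $Q_v'$ meets the support of $f$. Put $\varphi_v=\int_{Q_v}|\varphi|$ and $N_u=(\sum\varphi_v^u)^{1/u}$. For arguments in the support of $f$,

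$$|H_0(y_1,\dots,y_j)|\le Cb^{-dj}\sum_v\varphi_v\prod_l1\{y_l\in Q_v'\}.$$

The cubes $Q_v'$ have bounded overlap and probabilities at most $Cb^d$. Therefore

$$[H_0]_0\le Cb^{-dj/2}N_2,\qquad [H_0]_t\le Cb^{-d(j+t)/2+dt/q}N_q\quad(t\ge1).$$

It follows that the left side of (3.2) is at most

$$C(nb^d)^{-j/2}\Big\{N_2+N_q\max_{1\le t\le j}(nb^d)^{t(1/q-1/2)}\Big\}.$$

Define $u$ by $1-1/u=\theta$. Then $u\le2$ and $u\le p/(p-j)$. The retained cubes lie in a fixed bounded set, so Hölder's inequality gives

$$N_2\le N_u\le Cb^{d\theta}\|\varphi\|_{p/(p-j)}.$$

If $nb^d\ge1$, the second term in braces is at most $N_2$. Otherwise the maximum occurs at $t=j$, and we use $N_q\le b^{d(1-1/q)}\|\varphi\|_q$. ∎

## 4. Choice based on cross-validation for even exponents

Let $p$ be an even integer. For a vector $\mathbf i=(i_1,\dots,i_p)$ of distinct indices, let $\mathbf X_{\mathbf i}$ be the sample of size $n-p$ with these observations removed. With $(n)_p=n(n-1)\cdots(n-p+1)$, define the risk function estimator

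$$\hat R(h)=\frac1{(n)_p}\sum\nolimits^*_{\mathbf i}\int\prod_{l=1}^p\big\{\hat f_h(x,\mathbf X_{\mathbf i})-L_b(x-X_{i_l})\big\}\,dx. \tag{4.1}$$

Its expectation is $E\|\hat f_h-L_b*f\|_p^p$ for sample size $n-p$. Suppose that $\beta_p<\beta\le r$. By (2.2) we can take

$$b=n^{-\gamma},\qquad \frac s\beta<(2s+d)\gamma<\frac{p-1}{p-2}, \tag{4.2}$$

where the upper bound is infinite for $p=2$.

**Theorem 2.** *Let $p$ be even and $\beta_p<\beta\le r$. Let $\hat h$ minimize (4.1) over $\mathcal H_n$, with $b$ as in (4.2). For every $f\in\mathcal F_\beta$ there is a $c>0$ such that, for large $n$,*

$$R^p(\hat f_{\hat h},f)\le(1+n^{-c})R_n^*(f).$$

*Proof.* Put $k=p-1$ and $\tau=(nb^d)^{-1/2}b^{d/(2k)}$, so that $\tau\ge n^{-1/2}$. The two inequalities in (4.2) give a $\delta\in(0,1/p]$ such that, for large $n$,

$$b^\beta+\tau\le n^{-\delta}\rho_n. \tag{4.3}$$

Let $e_{\mathbf i}=\hat f_h(\cdot,\mathbf X_{\mathbf i})-L_b*f$. The factors in (4.1) equal $e_{\mathbf i}-\xi_{i_l}$, so by symmetry

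$$\hat R(h)=\sum_{j=0}^p(-1)^j\binom pjA_j,\qquad A_j=\frac1{(n)_p}\sum\nolimits^*_{\mathbf i}\int e_{\mathbf i}^{p-j}\xi_{i_1}\cdots\xi_{i_j}. \tag{4.4}$$

The term $A_p$ does not depend on $h$. It is a pure level error and needs no bound.

*The term $A_0$.* By (3.1), (4.3) and $nh^d\ge1$,

$$\|e_{\mathbf i}-(\hat f_h-f)\|_p\le Cb^\beta+Cn^{-1}h^{-d(1-1/p)}\le Cb^\beta+Cn^{-1/p}(nh^d)^{-1/2}\le Cn^{-\delta}\sigma_h.$$

Since $A_0$ is the average of the numbers $\|e_{\mathbf i}\|_p^p$, we get

$$\big|A_0^{1/p}-\|\hat f_h-f\|_p\big|\le Cn^{-\delta}\sigma_h. \tag{4.5}$$

*The terms $A_j$, $1\le j\le k$.* Write

$$e_{\mathbf i}=B+\frac1{n-p}\sum_{m\notin\mathbf i}\zeta_m,\qquad B=G_hf-L_b*f.$$

Here $\|B\|_p\le C\sigma_h$, and $\|B\|_u\le C$ for every $u\ge1$. Expand $e_{\mathbf i}^{p-j}$, collect equal indices, and sum over $i_{j+1},\dots,i_p$. This writes $A_j$ as a combination, with bounded coefficients, of a bounded number of terms

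$$V=n^{-a-j}\sum\nolimits^*\int B^{p-j-a}\,\zeta_{m_1}^{a_1}\cdots\zeta_{m_t}^{a_t}\,\xi_{i_1}\cdots\xi_{i_j}.$$

Here $t\ge0$, $a_l\ge1$, $a=\sum a_l\le p-j$, and all $t+j$ indices are distinct.

Let $S$ be a uniformly distributed random subset of $\{1,\dots,n\}$, independent of the data. With probability $2^{-t-j}$ it contains all the indices $m_l$ and none of the $i_l$. Hence

$$V=2^{t+j}E_S\int\varphi_S\,U_{j,S^c},\qquad \varphi_S=B^{p-j-a}\,n^{-a}\sum\nolimits^*_{m_1,\dots,m_t\in S}\zeta_{m_1}^{a_1}\cdots\zeta_{m_t}^{a_t}.$$

By inclusion and exclusion, the last sum is a fixed linear combination of products of power sums $\sum_{m\in S}\zeta_m^u$, the degrees $u$ in each product adding up to $a$. A power sum of degree $u$ is at most $(nZ_S)^u$ in absolute value. Thus

$$|\varphi_S|\le C(|B|+Z_S)^{p-j}.$$

Lemma 1(a) now gives, for each fixed $S$,

$$\big|\,\|\varphi_S\|_{p/(p-j)}\big|_q\le C\sigma_h^{p-j},\qquad \big|\,\|\varphi_S\|_q\big|_q\le C.$$

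For fixed $S$ the functions $\varphi_S$ and $U_{j,S^c}$ are independent. Apply Lemma 2 conditionally, with $\theta=j/(2k)$. This is allowed since $j\le k$ and $2k\ge p$. If $nb^d<1$, then $(nb^d)^{-j}b^d\le\tau^{2k}$. Using Minkowski's inequality for $E_S$, and then (4.3), we obtain for all $q\ge k/\delta$

$$|A_j|_q\le C\tau^j\sigma_h^{p-j}+C\tau^{2k(1-1/q)}\le Cn^{-\delta}\sigma_h^p. \tag{4.6}$$

In the last step we used $\tau^{2k(1-1/q)}\le\tau^pn^{k/q}$.

*Conclusion.* By (4.6) and Markov's inequality, $|A_j|\le n^{-2\delta/3}\sigma_h^p$ with overwhelming probability. Combine this with (4.5) and Lemma 1(b), taking $\varepsilon$ small. The size of $\mathcal H_n$ is polynomial in $n$, so with overwhelming probability

$$\big|\hat R(h)-A_p-\|\hat f_h-f\|_p^p\big|\le n^{-\delta/2}\|\hat f_h-f\|_p^p\qquad\text{for all }h\in\mathcal H_n.$$

On this event, for large $n$,

$$\|\hat f_{\hat h}-f\|_p^p\le(1+3n^{-\delta/2})\min_{h\in\mathcal H_n}\|\hat f_h-f\|_p^p. \tag{4.7}$$

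On its complement $\|\hat f_{\hat h}-f\|_p\le Cn$. Take expectations and use Lemma 1(c). ∎

*Example 1. Quadratic risk.* Let $p=2$ and consider a kernel estimator. Drop the term of (4.1) that does not involve $h$, and let $b\to0$. What remains is the least squares cross-validation criterion, with two observations left out at a time.

*Example 2. The normal kernel.* Let $d=1$ and $p=4$. Then (4.2) reads $2/(5\beta)<\gamma<3/10$, which can be satisfied when $\beta>4/3$.

*Example 3. The histogram.* For $p=4$ we have $s=(3+1/\beta)/4$. Condition (4.2) can be satisfied when $6\beta^2>3\beta+1$, that is, when $\beta>(3+\sqrt{33})/12$.

## 5. Choice based on a pilot estimator

It remains to prove Theorem 1(i) for $\beta=r$ and arbitrary $p$. Then $s=r$ in both families. As in the double kernel method of Devroye (1989), we compare $\hat f_h$ with a more accurate estimator $\check f$. If $\hat h$ minimizes $\|\hat f_h-\check f\|_p$ over $\mathcal H_n$, then

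$$\|\hat f_{\hat h}-f\|_p\le\min_{h\in\mathcal H_n}\|\hat f_h-f\|_p+2\|\check f-f\|_p.$$

By Lemma 1(c) it suffices to construct $\check f$ such that

$$R^p(\check f,f)=o(\rho_n^p)\qquad\text{for every }f\in\mathcal F_r. \tag{5.1}$$

The weak derivatives of order $r$ of such an $f$ are bounded with compact support, and so belong to $L^p$. Taylor's formula with integral remainder, the moment conditions on $L$, and continuity of translation in $L^p$ improve (3.1) to

$$\|L_b*f-f\|_p=o(b^r),\qquad b\to0. \tag{5.2}$$

Let $b_j=2^jn^{-1/(2r+d)}$ for those $j\ge0$ with $b_j\le1$. Let $\check f_j$ be the estimator with kernel $L$ and bandwidth $b_j$ computed from the first half of the sample. The proof of Lemma 1(a) applies to $L$. Together with (5.2) it gives, for each fixed $j$,

$$\big|\,\|\check f_j-f\|_p\big|_p\le(C2^{-j/2}+o(1))\rho_n, \tag{5.3}$$

with $C$ independent of $j$.

We select $j$ by a minimum distance rule, cf. Devroye & Lugosi (2001) and Goldenshluger (2009). For each non-zero difference $w=\check f_i-\check f_j$ form $\psi=\operatorname{sgn}(w)|w|^{p-1}/\|w\|_p^{p-1}$. Let $\Psi$ consist of these functions and zero. Let $\bar f$ be the estimator with kernel $L$ and bandwidth $b_0$ computed from the second half of the sample. Define $\check f$ as an $\check f_j$ that minimizes $\max_{\psi\in\Psi}|\int\psi(\check f_j-\bar f)|$.

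With $\Delta=\max_{\psi\in\Psi}|\int\psi(\bar f-f)|$ we have, for every $j$,

$$\|\check f-\check f_j\|_p\le2\max_{\psi\in\Psi}\Big|\int\psi(\check f_j-\bar f)\Big|\le2\|\check f_j-f\|_p+2\Delta.$$

The set $\Psi$ has $O(\log^2n)$ elements and is independent of $\bar f$. By (5.2) and Lemma 2, with $j=1$ and $\theta=\min(1/2,1/p)$,

$$|\Delta|_p\le o(\rho_n)+C\rho_nb_0^{d\theta}\log^2n=o(\rho_n).$$

Since $j$ in (5.3) can be taken arbitrarily large, (5.1) follows. This completes the proof of Theorem 1(i). ∎

## 6. Two distributions with common moments

The lower bound rests on two distributions that have many moments in common but require different predictions.

**Lemma 3.** *For each $p\ne2$ there is a $\kappa_p>1$, with $\kappa_1=2$, such that the following holds. Let $k=p-2$ if $p$ is even, and let $k\ge\lfloor p\rfloor$ be any integer otherwise. Let $1<\kappa<\kappa_p$. Then there are finitely supported distributions $\nu_0,\nu_1$ on the line, weights $w_0,w_1>0$ and numbers $u_0,u_1$ such that*

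(a) *$\nu_0$ and $\nu_1$ have the same first $k$ moments, and their mean is $u_0$;*

(b) *$\nu_0$ has an atom at $u_1$;*

(c) $\displaystyle\ \min_{m\in\mathbb R}\sum_{i=0}^1w_i\int|t-m|^p\,d\nu_i(t)>\kappa\sum_{i=0}^1w_i\int|t-u_i|^p\,d\nu_i(t).$

*Proof.* We first obtain (a) and (c) for the smallest permitted value $k_0$ of $k$.

Let $p>2$. The function $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$ is not a polynomial of degree at most $k_0$. Hence there is a finite set, symmetric about zero, on which $\psi$ differs from every such polynomial. On this set there is a signed measure $\eta$ that annihilates these polynomials and has $\int\psi\,d\eta\ne0$. Let $\nu_0$ be uniform on the set, and let $\nu_1=\nu_0+\varepsilon\eta$ with $\varepsilon>0$ small. The strictly convex functions $m\mapsto\int|t-m|^pd\nu_i$ have their minima at $u_0=0$ and at a point $u_1\ne0$, respectively. With $w_0=w_1=1$, the left side of (c) divided by the sum on the right therefore exceeds one. Call this ratio $\kappa_p$.

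Let $p<2$, so that $k_0=1$. Put

$$\kappa_p=\sup E|T-ET|^p/E|T|^p, \tag{6.1}$$

the supremum being over two-valued random variables $T$. For $p=1$, indicators of rare events show that $\kappa_1=2$. For $1<p<2$, the mean of an asymmetric two-point distribution is not its best $L^p$ predictor, so $\kappa_p>1$. Choose $T$ for which the ratio exceeds $\kappa$. Let $\nu_1$ be its distribution, let $\nu_0$ be the unit mass at $u_0=ET$, and put $u_1=0$ and $w_1=1$. As $w_0\to\infty$, the left side of (c) tends to $E|T-ET|^p$. Thus (c) holds for large $w_0$.

Now suppose that $k>k_0$. Then $p$ is not even and $k_0+1>p$. Let $\eta_M$ be the signed measure on $\{0,M,\dots,kM\}$ with the same moments of orders $0,\dots,k$ as $\nu_1-\nu_0$. The moments of orders up to $k_0$ vanish, so the Vandermonde equations show that $\eta_M$ has total variation $O(M^{-k_0-1})$. Add its positive part to $\nu_0$ and its negative part to $\nu_1$. The resulting measures have the same mass and the same first $k$ moments.

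This addition cannot decrease the left side of (c). As $M\to\infty$, the added masses and their absolute moments of orders 1 and $p$ tend to zero. Hence (c) persists for large $M$, after normalization and with $u_0$ replaced by the new mean.

Finally, add the same small mass at $u_1$ to both measures, normalize, and update $u_0$. This gives (b), and (a) and (c) are preserved for the same reason. ∎

The supremum in (6.1) is the $p$th power of the constant of Franchetti (1990), see also Shargorodsky & Sharia (2020).

## 7. Densities for which no empirical choice is optimal

Let $0<\beta<\beta_p$ and $1<\kappa<\kappa_p$, and fix a sequence of estimators $\tilde f_n$. Let $\mathcal D$ be the set of infinitely differentiable densities with compact support in $(0,1)^d$.

**Lemma 4.** *For each $f_0\in\mathcal D$ there are densities $f^{(n)}\in\mathcal D$ such that $\|f^{(n)}-f_0\|_{(\beta)}\to0$ and, for large $n$,*

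$$R^p(\tilde f_n,f^{(n)})>\kappa R_n^*(f^{(n)}).$$

*Proof.* We add to $f_0$ a striped pattern made of very small bumps with random heights. Under one distribution of the heights the stripes should be reproduced, and under the other they should be smoothed away.

*Step 1. Scales.* Choose $k$ as in Lemma 3 so that $\beta<sk/(k+1)$. For even $p$ this inequality follows from (2.2). For other $p$ it holds for large $k$, since $\beta<r\le s$. Take $\nu_i,w_i,u_i$ from Lemma 3, and choose $\gamma$ with

$$\frac{k+1}k<(2s+d)\gamma<\frac s\beta. \tag{7.1}$$

With $\ell=\lceil\log n\rceil$ put

$$h_0=n^{-1/(2s+d)},\quad \lambda=\ell h_0,\quad h_1=2\ell\lambda,\quad a=\ell^2h_1^s,\quad b=h_0/\lceil h_0n^\gamma\rceil.$$

Then $b\sim n^{-\gamma}$, and $a/\rho_n$ tends to infinity as a power of $\log n$. By (7.1),

$$b/h_0\to0,\qquad a(\ell/b)^\beta\to0,\qquad b^{-d}(na^2b^d)^{k+1}\to0. \tag{7.2}$$

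*Step 2. The base density.* We need $f_1\in\mathcal D$, depending on $n$, such that

$$\|f_1-f_0\|_{(\beta)}\to0,\qquad \|G_{h_i}f_1-f_1\|_p=o(a),\quad i=0,1. \tag{7.3}$$

In case (K) take $f_1=f_0$. The bias is then $O(h_1^s)$.

In case (H) we have $\beta<1$. Let $f_1$ be the convolution of the step function $G_{h_1}f_0$ with a fixed smooth, compactly supported density, scaled to width $\omega=\ell h_1^{1/\beta}=o(h_1)$. The difference $f_1-f_0$ is $O(h_1)$ uniformly, and its gradient is $O(h_1/\omega)$. Its Hölder norm is therefore $O(h_1/\omega^\beta)=O(\ell^{-\beta})$. Further, $f_1$ differs from $G_{h_1}f_0$ only on a set of measure $O(\omega/h_1)$, so

$$\|f_1-G_{h_1}f_0\|_p\le Ch_1(\omega/h_1)^{1/p}=C\ell^{1/p}h_1^s=o(a).$$

Both $G_{h_0}$ and $G_{h_1}$ leave $G_{h_1}f_0$ unchanged, and (7.3) follows.

*Step 3. Two priors.* Choose a cube $D$, made up of cells of the $h_1$-grid, such that its volume $|D|$ and the minimum of $f_1$ on $D$ stay bounded away from zero. Put

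$$\chi(x)=(-1)^{\lfloor x_1/\lambda\rfloor}1_D(x).$$

Divide $D$ into cubes $Q_v$ of side $b$. On $Q_v$ the function $\chi$ has a constant value $\chi_v$, and $\sum\chi_v=0$.

Let $\phi_v$ be translates of one smooth function, with $0\le\phi_v\le1$ and support in the interior of $Q_v$. We choose them equal to one except on a fraction $O(1/\ell)$ of $Q_v$, with derivatives of order $j$ bounded by $C_j(\ell/b)^j$.

Under prior $i$, let the variables $T_v$ be independent with distribution $\nu_i$. Put

$$F_T=f_1+a\sum_v\chi_v(T_v-u_1)\phi_v,\qquad f_T=F_T\Big/\int F_T.$$

The perturbation has Hölder norm $O(a(\ell/b)^\beta)$, and $\int F_T=1+O(a)$. Thus $f_T\in\mathcal D$ for large $n$, and $\|f_T-f_0\|_{(\beta)}\to0$ uniformly in $T$.

Let $E_i$ denote expectation over prior $i$ and the data. Write $Y\approx Y'$ if $E_i\|Y-Y'\|_p^p=o(a^p)$ for $i=0,1$. Put $T(x)=T_v$ on $Q_v$ and $T(x)=0$ outside $D$. The variable $a^{-1}(\int F_T-1)$ is bounded, with mean zero and variance $O(b^d)$. Hence

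$$f_T\approx F_T\approx f_1+a\chi\,(T-u_1). \tag{7.4}$$

*Step 4. The risk of the best fixed choice.* We have

$$\|G_{h_0}\chi-\chi\|_p\to0,\qquad \|G_{h_1}\chi\|_p\to0. \tag{7.5}$$

In case (H) both norms are zero. In case (K) the first limit follows from $\|\chi(\cdot-y)-\chi\|_p^p\le C|y|/\lambda$ and $h_0/\lambda\to0$. For the second, let $y=(\lambda,0,\dots,0)$. The function $\chi+\chi(\cdot-y)$ vanishes outside a set of measure $O(\lambda)$. Therefore

$$2\|G_{h_1}\chi\|_p\le C\lambda^{1/p}+\|K-K(\cdot-y/h_1)\|_1\to0.$$

Next let $W=\chi\,(T-u_0)$. For $h=h_0$ and $h=h_1$, under either prior, $G_hW(x)$ has mean zero and variance at most $Cb^d\int g_h(x,y)^2dy\le C(b/h)^d$. Also $|G_hW(x)|\le Ce^{-c|x|}$. Dominated convergence gives $aG_hW\approx0$.

By Lemma 1(a), $\hat f_{h_i}\approx G_{h_i}f_T$. Combining this with (7.3)–(7.5), we find

$$\hat f_{h_i}\approx f_1+a(u_0-u_1)G_{h_i}\chi\approx f_1+a\chi\,(u_i-u_1).$$

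Thus $\hat f_{h_i}-f_T\approx a\chi\,(u_i-T)$, and

$$E_iR_n^*(f_T)\le a^p\Big\{|D|\int|t-u_i|^p\,d\nu_i(t)+o(1)\Big\},\qquad i=0,1. \tag{7.6}$$

*Step 5. The priors cannot be distinguished.* Suppose that we observe a Poisson process with intensity $2nF_T$. With probability tending to one, uniformly in $T$, it has at least $n$ points. On that event, the first $n$ points in a random ordering form a sample from $f_T$, to which we apply $\tilde f_n$.

Under either prior the restrictions of the process to the cubes $Q_v$ are independent, and the remaining part does not depend on $T$. On $Q_v$, let $\Lambda_v(t)$ be the likelihood ratio for $T_v=t$ relative to the Poisson process with intensity $2nf_1$. With $E_*$ denoting expectation under the latter process, the Poisson exponential formula gives

$$E_*\Lambda_v(t)\Lambda_v(t')=\exp\{\varepsilon_v(t-u_1)(t'-u_1)\},\qquad \varepsilon_v=2na^2\int_{Q_v}\phi_v^2/f_1\le Cna^2b^d. \tag{7.7}$$

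By (7.2), $\max_v\varepsilon_v\to0$. Put $M_{iv}=\int\Lambda_v(t)\,d\nu_i(t)$. Expanding the exponential and using Lemma 3(a), we get

$$E_*(M_{1v}-M_{0v})^2=\sum_{j>k}\frac{\varepsilon_v^j}{j!}\Big\{\int(t-u_1)^j\,d(\nu_1-\nu_0)\Big\}^2\le C\varepsilon_v^{k+1}.$$

Since $\Lambda_v(u_1)=1$, Lemma 3(b) gives $M_{0v}\ge c$. The chi-square divergence between the two mixtures on $Q_v$ is therefore at most $C\varepsilon_v^{k+1}$.

Let $P_i$ be the marginal distribution of the whole process under prior $i$. There are at most $b^{-d}$ cubes, so the divergence of $P_1$ from $P_0$ is at most

$$\exp\{Cb^{-d}(na^2b^d)^{k+1}\}-1,$$

which tends to zero by (7.2). By (7.7), conditioning on a single $T_v$ changes $P_i$ by $O(\varepsilon_v^{1/2})$ in total variation. Consequently, under prior $i$, the joint distribution of $T_v$ and the process is within $o(1)$ of $\nu_i\otimes P_0$ in total variation, uniformly in $v$.

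*Step 6. The risk of an arbitrary estimator.* Let $I$ be a fixed compact interval containing the supports of $\nu_0$ and $\nu_1$. For $x\in D$, let $m(x)$ be the point of $I$ nearest to

$$u_1+\chi(x)\{\tilde f_n(x)-f_1(x)\}/a.$$

If there are fewer than $n$ points, put $m(x)=u_1$. Otherwise we have on $D$

$$|\tilde f_n-f_1-a\chi\,(T-u_1)|\ge a|m-T|.$$

The variable $|m(x)-T(x)|$ is bounded. By Step 5, uniformly for $x\in D$,

$$E_i|m(x)-T(x)|^p=E_0\int|t-m(x)|^p\,d\nu_i(t)+o(1),$$

and the event of having fewer than $n$ points contributes $o(1)$. Integrate over $D$, and use (7.4) and Minkowski's inequality. This gives

$$\sum_iw_iE_iR^p(\tilde f_n,f_T)\ge a^p\Big\{|D|\min_{m\in\mathbb R}\sum_iw_i\int|t-m|^p\,d\nu_i(t)-o(1)\Big\}.$$

By (7.6) and Lemma 3(c), the right side exceeds $\kappa\sum_iw_iE_iR_n^*(f_T)$ for large $n$. Hence some value of $T$ gives the required density $f^{(n)}=f_T$. ∎

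*Proof of Theorem 1(ii).* Let $\mathcal X$ be the closure of $\mathcal D$ in the norm $\|\cdot\|_{(\beta)}$. It is a complete metric space contained in $\mathcal F_\beta$.

On $\mathcal X$ the function $R^p(\tilde f_n,\cdot)$ is lower semicontinuous by Fatou's lemma. The function $R_n^*$ is upper semicontinuous, being an infimum of continuous functions. Thus

$$O_{N,\kappa}=\bigcup_{n\ge N}\{f\in\mathcal X:\ R^p(\tilde f_n,f)>\kappa R_n^*(f)\}$$

is open. By Lemma 4 it is dense for $1<\kappa<\kappa_p$. By Baire's theorem, the intersection of these sets over all $N$ and all rational $\kappa\in(1,\kappa_p)$ is dense in $\mathcal X$. Every density in the intersection satisfies (1.6). ∎

## 8. Discussion and related topics

The proof shows that the densities satisfying (1.6) form a residual subset of $\mathcal X$. They can be found arbitrarily close, in Hölder norm, to any member of $\mathcal D$. They may depend on the estimator, and the loss of efficiency is asserted only along a subsequence of sample sizes.

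When $p$ is not even, the transition is abrupt, because $\kappa_p$ does not depend on $\beta$. Consider the normal kernel and mean integrated absolute error. The factor one can be attained for all compactly supported densities with a Lipschitz gradient. If the gradient is only assumed to be Hölder continuous, with any fixed exponent below one, no estimator can guarantee a factor smaller than 2.

For even $p$, Theorems 1 and 2 together say that, apart from the single value $\beta=\beta_p$, cross-validation of the form (4.1) is asymptotically optimal on every class $\mathcal F_\beta$ on which any method is. By (4.7) it also attains, asymptotically, the smallest loss on $\mathcal H_n$ for the sample at hand. The rule requires a lower bound for $\beta$ that exceeds $\beta_p$, but no knowledge of the support or the Hölder constant.

We have not settled the case $\beta=\beta_p$ for even $p\ge4$, and we do not claim that the constants $\kappa_p$ are the best possible. The results are asymptotic, and the behaviour of (4.1) in samples of moderate size has not been studied.
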